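\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lm}[1]{\langle #1\rangle_T}

\begin{document}

\title{Partial Market Segmentation in Online Platforms:\\
Tight Bounds for Symmetric Signal-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a trial-offer market with $K$ consumer segments and a linear popularity
signal. Berbeglia, Berbeglia and Van Hentenryck proved that giving each segment its own
ranking and its own purchase counts multiplies long-run sales by a factor between $1$
and $K$. We extend this theorem to every design in which segments see one another's
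purchases with symmetric weights in $[0,1]$. Under any ranking policy, static or adaptive,
the factor is asymptotically at most the maximum diversity of a matrix built from the
weights and from the degree to which rankings are personalized. This value is attained
for every design. If the weights come from a graph and the ranking is common to all
segments, the value is the independence number of the graph.

Partial segmentation can also reduce sales. Let $\kappa\ge1$ be the number of leaves of a
largest induced star in the graph. Under the average quality ranking the worst-case
factor, measured as a logarithmic time average, is exactly $1/\kappa$. Under segmented
quality rankings it is exactly $1/(1+\kappa)$ on paths where the purchase probabilities
converge, and three quarters of this value is guaranteed in logarithmic average without
convergence. Both results are proved for general symmetric weights. It follows that,
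under the average quality ranking, partitions of the segments are the only such designs
that never lose sales in the long run.
\end{abstract}

\section{Introduction}

Consumers of songs, apps and videos often try a product before they commit to it. What
they try depends on where the product is displayed and on how many people have bought it
\citep{salganik,krumme}. A platform whose customers have different tastes therefore has
two things to segment: the ranking that a customer sees, and the population whose
purchases she is shown.

\citet{bbv} compared two ways of making these choices in a market with $K$ segments. In
the aggregate design (AQGSI), everybody sees the products in order of average quality,
together with the purchases of the whole market. In the fully segmented design (SQSSI),
each segment has its own quality ranking and sees only its own purchases. Write $P^t$
for the probability of a purchase at time $t$. Their Theorem 4 states that, in the
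absence of ties,
\begin{equation}\label{eq:old}
1\le \lim_{t\to\infty}\frac{P^t_{SQSSI}}{P^t_{AQGSI}}\le K,
\end{equation}
and they show that $K$ cannot be lowered.

Many natural designs lie between these two. A chart of what is popular nearby pools
overlapping regions. A chart for people of a similar age pools overlapping cohorts. A
store may personalize its ranking and still display one global download count. The proof
of \eqref{eq:old} does not reach these cases, because it rests on a single product taking
over each isolated market. When signals overlap, several products can survive, and the
product of highest average quality can lose its entire market share.

We give a version of \eqref{eq:old} for every symmetric pattern of signal sharing. Call
the ratio of sales to the long-run sales of AQGSI the \emph{gain}. Our results are the
following.

\begin{enumerate}
\item For every symmetric sharing matrix and every ranking policy, we replace $K$ by a
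constant $D(M_\Gamma)\le K$. It depends only on the sharing matrix $M$ and on the factor
$\Gamma$ by which the visibility of a product may differ between segments. The constant
is attained for every $M$ and every finite $\Gamma$. The bound on expected sales holds at
every horizon $T$, up to an explicit additive term of order $\log T$.

\item For every symmetric sharing matrix, we find the worst-case gain of the average
quality ranking, in logarithmic time average. It equals $1$ exactly when the matrix
describes a partition. On a star it is $1/(K-1)$.

\item For every symmetric sharing matrix, we find the worst-case gain of the segmented
quality ranking on paths where the purchase probabilities converge. Without convergence
we prove three quarters of this bound, in logarithmic time average. With no sharing,
items 1 and 3 reduce to \eqref{eq:old}.

\item For a global signal, segmented quality rankings gain at most
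$K\Gamma/(\Gamma+K-1)$, and they can lose nearly half of the sales. We also obtain
Conjecture 1 of \citet{bbv}, on their threshold heuristic, whenever the product of
highest average quality is unique.
\end{enumerate}

Section \ref{sec:lit} discusses earlier work. Sections \ref{sec:model} and
\ref{sec:policies} define the market and the ranking policies. Section \ref{sec:main}
states the general bounds, Section \ref{sec:cases} evaluates them on particular networks,
and Section \ref{sec:conc} lists what remains open. All proofs are in the appendix.

\section{Related literature}\label{sec:lit}

\citet{krumme} introduced the trial-offer model to describe the MusicLab experiment of
\citet{salganik}. For one segment, \citet{aligning} proved that the quality ranking leads
to a monopoly of the best product, and \citet{myopic} proved that the myopic ranking is
asymptotically optimal. \citet{maldonado} analyzed signals that are a power of the market
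share.

Our starting point is \citet{bbv}, from whom we take the mixed logit market, the two
quality rankings and the benchmark. The closest later work that we know of is
\citet{zhu}. They allow visibilities and qualities to depend on the segment, keep a single
global signal, and prove convergence for a common sublinear signal when either the
visibilities or the qualities are the same for all segments. They compare the efficiency
of rankings by simulation. We know of no earlier worst-case bounds for overlapping
signals, or for segmented quality rankings combined with a global signal.

Our market is a system of urns that interact through a network. Other such systems have
been studied by \citet{benaim} and \citet{kaur}, with an emphasis on limiting
proportions. We bound the total growth without identifying a limit. For the lower bounds
we average logarithmic growth rates over time, a standard device in population dynamics
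\citep{hofbauer}.

The constant in our upper bound is known in other fields. It is the \emph{maximum
diversity} of \citet{leinster}, and Lemma \ref{lem:div} below is a case of their
Theorem 6.1. For graphs it is the independence number, by the theorem of
\citet{motzkin}. The graph case of the lemma is also a basic tool for bandits with side
observations \citep{mannor,alon}. The steady-state equations of our extremal market have
the same form as those of public goods games on networks, where \citet{bramoulle}
connected equilibria with independent sets. Our contribution on this side is a potential
function that turns the static inequality into a bound on the sales of the stochastic
market.

\section{The Model}\label{sec:model}

\paragraph{Motivation} We keep the consumer behavior of \citet{bbv} and enlarge only the
set of designs open to the firm. The count displayed to a segment is now a weighted sum of
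the purchases of all segments.

\paragraph{Formalization} There are $N$ products and $K\ge2$ segments. One consumer
arrives in each period. Independently of the past, she belongs to segment $k$ with
probability $w_k>0$. For that segment, product $i$ has appeal $a_{i,k}>0$ and quality
$q_{i,k}\in[0,1]$, and the outside option has weight $z_k\ge0$. The positions have
visibilities $v_1\ge\dots\ge v_N\ge0$, with $v_1>0$. Let $d^t_{i,k}$ be the number of
purchases of $i$ by segment $k$ in the first $t$ periods. Put
$d_i^t=\sum_kd^t_{i,k}$ and $S_t=\sum_id_i^t$.

\begin{definition}
A \emph{sharing matrix} is a symmetric matrix $M\in[0,1]^{K\times K}$ with unit diagonal.
The popularity signal of product $i$ shown to segment $k$ is
$s^t_{i,k}=\sum_lM_{kl}\,d^t_{i,l}$.
\end{definition}

The all-ones matrix $J$ gives the global signal, and the identity $I$ gives the fully
segmented signal. A graph $G$ on the segments gives the sharing matrix $I+A_G$, where
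$A_G$ is its adjacency matrix. If $G$ is a disjoint union of cliques, we call this a
\emph{partition matrix}.

Let $v^t_{i,k}$ be the visibility that the firm gives to product $i$ for segment $k$ after
$t$ periods. If the next consumer is from segment $k$, she tries $i$ with probability
\begin{equation}\label{eq:trial}
p^t_{i,k}=\frac{v^t_{i,k}(a_{i,k}+s^t_{i,k})}{Z^t_k},\qquad
Z^t_k=\sum_jv^t_{j,k}(a_{j,k}+s^t_{j,k})+z_k,
\end{equation}
and then buys it with probability $q_{i,k}$. Thus $d_{i,k}$ increases by one with
conditional probability
\[
b^t_{i,k}=x_{i,k}\,p^t_{i,k},\qquad\text{where } x_{i,k}=w_kq_{i,k},
\]
and $P^t=\sum_{i,k}b^t_{i,k}$.

The average quality of product $i$ is $\bar q_i=\sum_kx_{i,k}$. We assume that
$q^*=\max_i\bar q_i$ is positive and call the first product $i^*$ that attains it the
\emph{leader}. The long-run sales rate of AQGSI is $q^*$. This is due to \citet{bbv} in
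the absence of ties, and Corollary \ref{cor:global} covers ties as well. We therefore
define the \emph{gain} at horizon $T$ as
\[
g_T=\frac{S_T}{q^*T}.
\]

We say that the market \emph{settles} on a sample path if every $b^t_{i,k}$ converges. By
the strong law for martingales, $S_T-\sum_{t<T}P^t=o(T)$ almost surely. So when the
market settles, $\lim g_T=\lim P^t/q^*$, which is the ratio in \eqref{eq:old}. To cover
all paths we also use the \emph{logarithmic average} of a sequence $(f_t)$,
\[
\lm{f}=\frac1{H_T}\sum_{t=1}^T\frac{f_t}{t},\qquad H_T=\sum_{t=1}^T\frac1t,\qquad H_0=0.
\]
Its limit points lie between $\liminf f_t$ and $\limsup f_t$. A lower bound on
$\liminf\lm{g}$ is thus a lower bound on $\limsup g_T$, and on $\lim g_T$ when that limit
exists.

\section{Ranking Policies}\label{sec:policies}

In every period a \emph{policy} chooses a ranking for each segment. It may use the whole
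history and may randomize. It may also hide products, which sets their visibility to zero,
provided that each segment has a product of positive visibility. We write $\F_t$ for the
history of the first $t$ periods together with the visibilities $v^t_{i,k}$.

\begin{definition}
A policy has \emph{contrast at most} $\Gamma\in[1,\infty)$ if
$v^t_{i,l}\le\Gamma v^t_{i,k}$ for all $i,k,l,t$. By convention, every policy has contrast
at most $\infty$. A policy is \emph{leader-first} if $v^t_{i^*,k}\ge v^t_{j,k}$ for all
$j,k,t$.
\end{definition}

Contrast measures how far rankings are personalized. A policy that shows the same ranking
to all segments has contrast $1$. A policy that hides nothing has contrast at most
$v_1/v_N$.

Three policies of \citet{bbv} appear below. In each of them we break ties by product
index. The \emph{average quality ranking} sorts the products by decreasing $\bar q_i$.
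The \emph{average quality threshold heuristic} shows everybody an initial part of that
ranking, whose length is chosen anew in each period. Both are leader-first and have
contrast $1$. The \emph{segmented quality ranking} sorts the products for segment $k$ by
decreasing $q_{i,k}$.

\section{Partial Segmentation: Benefits and Losses}\label{sec:main}

\subsection{The largest benefit}

For a sharing matrix $B$, define its maximum diversity by
\[
D(B)=\Big(\min\Big\{y^{\top}By:\ y\ge0,\ \textstyle\sum_ky_k=1\Big\}\Big)^{-1}.
\]
Then $1=D(J)\le D(B)\le D(I)=K$, so $D$ can be read as an effective number of segments.
Personalized rankings enter through the matrix
\[
M_\Gamma=I+(M-I)/\Gamma,\qquad M_\infty=I,
\]
in which all sharing is weakened by the factor $\Gamma$.

\begin{theorem}\label{thm:upper}
Consider any market, any sharing matrix $M$ and any policy of contrast at most $\Gamma$.
Almost surely,
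\[
\limsup_{T\to\infty}g_T\le D(M_\Gamma).
\]
Moreover, for every $T\ge1$,
\[
\E[S_T]\le q^*\big(D(M_\Gamma)\,T+CH_T\big),\qquad
C=\sum_{i,k:\,x_{i,k}>0}\frac{1+a_{i,k}}{x_{i,k}}.
\]
\end{theorem}

The proof replaces the sales of each product by a weighted Euclidean norm of its sales to
the different segments. With suitable weights, the qualities cancel from the main term of
the drift of this norm. What remains is a function of $M_\Gamma$ that is at most
$D(M_\Gamma)$ in every state of the market.

\begin{proposition}\label{prop:upper}
For every sharing matrix $M$ and every $\Gamma\in[1,\infty)$ there is a market with
$v_1/v_N=\Gamma$ in which the segmented quality ranking has $g_T\to D(M_\Gamma)$ almost
surely. For $\Gamma=1$ the same holds for the average quality ranking.
\end{proposition}

In this market each segment likes at most one product, and different segments like
different products.

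\subsection{The largest loss}

The worst loss depends on the neighborhood of a single segment. Define
\[
\beta(M)=\max_l\,\sup_{u}\sum_{k}\frac{M_{kl}\,u_k}{(Mu)_k},\qquad
\beta^+(M)=1+\max_l\,\sup_{u}\sum_{k\ne l}\frac{M_{kl}\,u_k}{(Mu)_k},
\]
where $u$ ranges over $(0,\infty)^K$. Each ratio $u_k/(Mu)_k$ is at most $1$, and it tends
to $1$ as $u$ concentrates on $k$. Hence $1\le\beta(M)\le\beta^+(M)\le K$.

\begin{theorem}\label{thm:lower}
For any market and any sharing matrix $M$, the following hold almost surely.
\begin{enumerate}
\item[(a)] Under any leader-first policy, and in particular under the average quality
ranking,
\[
\liminf_{T\to\infty}\lm{g}\ge\frac1{\beta(M)}.
\]
\item[(b)] Under the segmented quality ranking,
\[
\lim_{T\to\infty}g_T\ge\frac1{\beta^+(M)}\quad\text{if the market settles.}
\]
Whether or not it settles, $\liminf_{T\to\infty}\lm{g}\ge 3/(4\beta^+(M))$.
\end{enumerate}
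\end{theorem}

The idea is that low total sales leave little competition in the displayed counts. The
sales of the leader would then grow faster than linearly in time, which is impossible.

\begin{proposition}\label{prop:lower}
Let $M$ be a sharing matrix and let $\varepsilon>0$. There is a two-product market which,
under the average quality ranking, settles with $\lim g_T\le1/\beta(M)+\varepsilon$ with
probability at least $1-\varepsilon$. There is a three-product market with the same
property for the segmented quality ranking and $\beta^+(M)$.
\end{proposition}

In both markets one segment establishes its favorite product early. Each of its neighbors
is then led to try that product, does not buy it, and sees too few purchases of the leader
for the leader to catch up. In the second market the ratio $v_1/v_N$ may grow as
$\varepsilon$ decreases. We do not claim that $1/\beta^+(M)$ is tight for a fixed ratio.

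For $M=I$ we have $\beta^+=1$ and $D(M_\Gamma)=K$. Under the tie-breaking assumption of
\citet{bbv}, each isolated segment goes to a monopoly, so the market settles. Theorems
\ref{thm:upper} and \ref{thm:lower}(b) then give \eqref{eq:old}.

\section{Particular Networks}\label{sec:cases}

Let $\alpha(G)$ be the independence number of a graph $G$. Let $\kappa(G)$ be the largest
number of pairwise non-adjacent neighbors of a vertex, that is, the number of leaves of a
largest induced star.

\begin{corollary}\label{cor:graph}
If $M=I+A_G$, then
\[
D(M)=\alpha(G),\qquad\beta(M)=\max\{1,\kappa(G)\},\qquad\beta^+(M)=1+\kappa(G).
\]
Hence, under the average quality ranking, almost surely
\[
\frac1{\max\{1,\kappa(G)\}}\le\liminf_{T\to\infty}\lm{g}\le\limsup_{T\to\infty}g_T\le\alpha(G),
\]
and both constants are best possible for every graph $G$.
\end{corollary}

Table \ref{tab} gives some examples. On a star, the same design can multiply sales by
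$K-1$ in one market and divide them by nearly $K-1$ in another.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
& \multicolumn{2}{c}{Average quality ranking} & Segmented quality ranking\\
Network & largest gain & smallest gain & smallest gain (settled paths)\\
\hline
No edges & $K$ & $1$ & $1$\\
Complete graph & $1$ & $1$ & $1/2$\\
$m<K$ disjoint cliques & $m$ & $1$ & $1/2$\\
Cycle, $K\ge4$ & $\lfloor K/2\rfloor$ & $1/2$ & $1/3$\\
Star & $K-1$ & $1/(K-1)$ & $1/K$\\
\hline
\end{tabular}
\caption{Extreme long-run gains. The smallest gains are infima over markets, in the sense
of Theorem \ref{thm:lower} and Proposition \ref{prop:lower}.}\label{tab}
\end{table}

The lower bound in \eqref{eq:old} says that full segmentation is safe in the long run. The
next result shows how few designs share this property.

\begin{corollary}\label{cor:safe}
Let $M$ be a sharing matrix. The average quality ranking satisfies $\liminf\lm{g}\ge1$
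almost surely in every market if and only if $M$ is a partition matrix. If $M\ne I$, there
is a market in which the segmented quality ranking has $\lim g_T<1$ with positive
probability.
\end{corollary}

Suppose next that every segment sees every other with the same weight $m\in(0,1]$, so that
$M=(1-m)I+mJ$. The uniform vector minimizes $y^\top M_\Gamma y$, and for finite $\Gamma$
\begin{equation}\label{eq:uniform}
D(M_\Gamma)=\frac{K\Gamma}{\Gamma+(K-1)m}\le\frac{\Gamma}{m}.
\end{equation}
The benefit of segmentation then stays bounded as the number of segments grows. The case
$m=1$ is the global signal of \citet{bbv}.

\begin{corollary}\label{cor:global}
Let $M=J$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $\Gamma=v_1/v_N$ is finite, the segmented quality ranking has
$\limsup g_T\le K\Gamma/(\Gamma+K-1)$, and $\lim g_T\ge1/2$ if the market settles. The
first constant is tight for each $\Gamma$, and the second is tight over all $\Gamma$.
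\item[(b)] Every leader-first policy of contrast $1$ has $g_T\to1$. If only one product
has average quality $q^*$, its market share $d^T_{i^*}/S_T$ tends to $1$.
\end{enumerate}
\end{corollary}

Part (b), applied to the average quality threshold heuristic, is Conjecture 1 of
\citet{bbv} for markets with a unique best product.

\section{Conclusions and Future Research}\label{sec:conc}

The constants $1$ and $K$ in \eqref{eq:old} are the values, on the network with no edges,
of two network parameters. With a common ranking on a graph, the possible benefit is the
largest number of segments that do not observe one another. The possible loss under the
average quality ranking is governed by the largest number of such segments with a common
neighbor. A firm that uses this ranking and wants a guarantee against loss should pool
purchases in disjoint groups.

Several questions remain. We have not proved that the market settles for a general sharing
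matrix. We therefore do not know whether the logarithmic average in Theorem
\ref{thm:lower}, or the factor $3/4$ in its second part, can be removed. Our constants use
the symmetry of $M$, and the exact constants for directed networks are open. So are the
corresponding bounds for the nonlinear signals of \citet{maldonado}.

\section*{Appendix: Proofs}

We omit the time index when all quantities refer to the same period. In almost sure
statements, the constants in $O(\cdot)$ may depend on the sample path. We begin with three
lemmas. The first is due to \citet{leinster}, and we include a short proof.

\begin{lemma}\label{lem:div}
For a sharing matrix $B$ and a vector $u\ge0$,
$\ \sum_{k:\,u_k>0}u_k/(Bu)_k\le D(B)$.
\end{lemma}

\begin{proof}
Put $\tau_k=u_k/(Bu)_k$ if $u_k>0$, and $\tau_k=0$ otherwise. For $k,l$ in the support of
$u$,
\[
\tau_k\tau_l\le\tfrac12u_ku_l\big((Bu)_k^{-2}+(Bu)_l^{-2}\big).
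\]
Multiply by $B_{kl}$ and sum. By symmetry, $\tau^\top B\tau\le\sum_k\tau_k$. The
definition of $D$ gives $\tau^\top B\tau\ge(\sum_k\tau_k)^2/D(B)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:log}
Under any policy, for all $i,k$ and $\eta>0$, almost surely
\[
\sum_{t=1}^T\frac{b^t_{i,k}}{d^t_{i,k}+\eta}\le\log T+O(1).
\]
\end{lemma}

\begin{proof}
Let $\xi_t=d^{t+1}_{i,k}-d^t_{i,k}\in\{0,1\}$, so that $\E[\xi_t\mid\F_t]=b^t_{i,k}$. Then
\[
\sum_{t=1}^T\frac{\xi_t}{d^t_{i,k}+\eta}\le\sum_{n=0}^T\frac1{n+\eta}=\log T+O(1).
\]
The difference between the left side and the sum in the lemma is a martingale. Its second
moment is at most
$\E\sum_t\xi_t(d^t_{i,k}+\eta)^{-2}\le\sum_{n\ge0}(n+\eta)^{-2}<\infty$, so it converges
almost surely.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $(S_t)$ be a nonnegative sequence with increments in $[0,1]$. Suppose that, for some
$c,\rho>0$,
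\[
\sum_{t=1}^T\frac1{S_t+c}\le\frac{\log T}{\rho}+O(1).
\]
Then $\liminf\lm{S_t/t}\ge\rho$. If also $S_t\le\rho t+O(t^{2/3})$, then $S_t/t\to\rho$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
$H_T^2\le\big(\sum_{t\le T}(S_t+c)^{-1}\big)\big(\sum_{t\le T}(S_t+c)t^{-2}\big)$, which
gives the first claim.

For the second, let $f_t=\rho/(S_t+c)-1/t$. The partial sums of $f_t$ are bounded above,
and $f_t\ge-O(t^{-4/3})$. Hence $\sum_tf_t$ converges. Suppose that
$S_t\le(1-3\delta)\rho t$ for some $\delta\in(0,1/3)$ and infinitely many $t$. For large
such $t$ and all $t\le t'\le(1+\delta\rho)t$, we have $S_{t'}+c\le(1-\delta)\rho t'$, and
so $f_{t'}\ge\delta/t'$. The sum of $f_{t'}$ over this range is at least
$\delta\log(1+\delta\rho)-o(1)$, which contradicts convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Only pairs with $x_{i,k}>0$ ever have purchases. Let $\sum'$ denote a sum restricted to
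these pairs. For each product with $\bar q_i>0$ define
\[
\Phi_i=\Big({\sum_k}'\frac{d_{i,k}^2}{x_{i,k}\,\bar q_i}\Big)^{1/2},
\]
and let $\Phi$ be the sum of the $\Phi_i$. Since $\sum_kx_{i,k}=\bar q_i$, Cauchy--Schwarz
gives
\begin{equation}\label{eq:norm}
d_i\le\bar q_i\Phi_i .
\end{equation}

Suppose that segment $k$ buys product $i$, and let $\Phi_i^{\rm new}$ be the new value of
$\Phi_i$. As $\Phi_i$ is convex in $d_{i,k}$, the increase is at most the partial
derivative at the new point. Using \eqref{eq:norm} at that point,
\[
0\le\Phi_i^{\rm new}-\Phi_i\le\frac{d_{i,k}+1}{x_{i,k}\,\bar q_i\,\Phi_i^{\rm new}}
\le\frac{d_{i,k}+1}{x_{i,k}(d_i+1)}.
\]
This purchase has probability $x_{i,k}p_{i,k}$. Therefore
\begin{equation}\label{eq:drift}
\E[\Phi^{t+1}-\Phi^t\mid\F_t]\le{\sum_{i,k}}'p_{i,k}\frac{d_{i,k}+1}{d_i+1}.
\end{equation}

Since $M_{kk}=1$ and $0\le M_{kl}\le1$, we have $d_{i,k}\le s_{i,k}\le d_i$. In
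particular $v_{i,k}d_{i,k}/Z_k\le p_{i,k}$. It follows that
\begin{equation}\label{eq:split}
p_{i,k}\frac{d_{i,k}+1}{d_i+1}
=\frac{v_{i,k}d_{i,k}}{Z_k}\cdot\frac{a_{i,k}+s_{i,k}}{d_i+1}+\frac{p_{i,k}}{d_i+1}
\le\frac{v_{i,k}d_{i,k}}{Z_k}+\frac{(1+a_{i,k})\,p_{i,k}}{d_{i,k}+1}.
\end{equation}
Put $u_k=\sum_iv_{i,k}d_{i,k}$. By \eqref{eq:trial} and the bound on the contrast,
\[
Z_k\ge\sum_lM_{kl}\sum_jv_{j,k}d_{j,l}\ge u_k+\frac1\Gamma\sum_{l\ne k}M_{kl}u_l
=(M_\Gamma u)_k .
\]
By Lemma \ref{lem:div}, the first terms on the right of \eqref{eq:split} add up to
$\sum_ku_k/Z_k\le D(M_\Gamma)$. The second term is exactly the conditional expected
increment of $(1+a_{i,k})H_{d_{i,k}}/x_{i,k}$. With \eqref{eq:drift}, this shows that
\[
\Psi_t=\Phi^t-D(M_\Gamma)\,t-{\sum_{i,k}}'\frac{1+a_{i,k}}{x_{i,k}}H_{d^t_{i,k}}
\]
is a supermartingale. It starts at $0$, and its increments are bounded by a deterministic
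constant. By \eqref{eq:norm},
\begin{equation}\label{eq:strong}
\frac{S_T}{q^*}\le\sum_{i:\,\bar q_i>0}\frac{d_i^T}{\bar q_i}
\le D(M_\Gamma)\,T+CH_T+\Psi_T .
\end{equation}
Taking expectations gives the finite-horizon bound. By the Azuma--Hoeffding inequality and
the Borel--Cantelli lemma, almost surely $\Psi_T\le T^{2/3}$ for all large $T$. The right
side of \eqref{eq:strong} is then at most $D(M_\Gamma)T+O(T^{2/3})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write $B=M_\Gamma$ and $D=D(B)$. Let $y$ minimize $y^\top By$ on the simplex, and let $L$
be its support. The first-order conditions give $(By)_k=1/D$ for $k\in L$. So $m=Dy$
satisfies $\sum_km_k=D$ and $(Bm)_k=1$ for $k\in L$.

Take $N=K$, $w_k=1/K$, $z_k=0$, all appeals equal to $1$, and visibilities
$(\Gamma,1,\dots,1)$. Let $q_{k,k}=1$ for $k\in L$, and let all other qualities be $0$.
Then $q^*=1/K$. The only purchases are counted by $n_k=d_{k,k}$, and $n_k=0$ for
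$k\notin L$. A segment $k\in L$ sees product $k$ first, so with $c=1+(K-1)/\Gamma$,
\[
Z_k=\Gamma(1+n_k)+\sum_{i\ne k}(1+M_{ki}n_i)=\Gamma\big((Bn)_k+c\big),\qquad
\frac{b_{k,k}}{n_k+1}=\frac{1}{K\big((Bn)_k+c\big)}.
\]
By symmetry, $\sum_km_k(Bn)_k=\sum_ln_l(Bm)_l=S_t$. Hence Cauchy--Schwarz gives
\[
\sum_{k\in L}m_k\frac{b_{k,k}}{n_k+1}\ge\frac{D^2}{K(S_t+cD)}.
\]
Sum over $t$ and apply Lemma \ref{lem:log}. This yields
$\sum_{t\le T}(S_t+cD)^{-1}\le(K/D)\log T+O(1)$. The policy has contrast at most
$\Gamma$, so the proof of Theorem \ref{thm:upper} gives $S_t\le(D/K)t+O(t^{2/3})$. By
Lemma \ref{lem:seq}, $S_t/t\to D/K=Dq^*$. If $\Gamma=1$, all positions are equally
visible and the choice of ranking has no effect.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $x_k=x_{i^*,k}$, so that $\sum_kx_k=q^*$. Let $n_k=\sum_jd_{j,k}$, and let
$\underline v$ be the smallest positive visibility. Put
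\[
\eta=\frac1K\min_ka_{i^*,k},\qquad
A=\max_k\Big(\sum_ja_{j,k}+\frac{z_k}{\underline v}\Big),\qquad
u_k=d_{i^*,k}+\eta,\qquad\tau_k=\frac{u_k}{(Mu)_k}.
\]
Then $0<\tau_k\le1$ and $(Mu)_k\le a_{i^*,k}+s_{i^*,k}$. Let $U_k$ be the set of products
that are strictly more visible than $i^*$ to segment $k$. Define
\[
\pi_k=\sum_{j\in U_k}p_{j,k},\qquad e_k=\sum_{j\in U_k}d_{j,k},\qquad
R_k=\tau_k\big((Mn)_k-e_k+A\big)>0 .
\]

Suppose that $v_{i^*,k}>0$ in every period. We have $\sum_js_{j,k}=(Mn)_k$ and
$\sum_{j\in U_k}s_{j,k}\ge e_k$. Therefore
\[
(1-\pi_k)Z_k=\sum_{j\notin U_k}v_{j,k}(a_{j,k}+s_{j,k})+z_k
\le v_{i^*,k}\big((Mn)_k-e_k+A\big),
\]
and so
\[
\frac{b_{i^*,k}}{u_k}\ge\frac{x_kv_{i^*,k}}{\tau_kZ_k}\ge\frac{x_k(1-\pi_k)}{R_k}.
\]
By Lemma \ref{lem:log}, almost surely
\begin{equation}\label{eq:key}
\sum_{t=1}^T\frac{x_k(1-\pi_k^t)}{R_k^t}\le\log T+O(1).
\end{equation}

\emph{Part (a).} For a leader-first policy, $v_{i^*,k}>0$ and $U_k$ is empty. So
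$\pi_k=e_k=0$, and
\[
\sum_kR_k\le\sum_ln_l\sum_kM_{kl}\tau_k+KA\le\beta(M)\,(S_t+KA).
\]
By Cauchy--Schwarz, $\sum_kx_k^2/R_k\ge(q^*)^2/\sum_kR_k$. Multiplying \eqref{eq:key} by
$x_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:harm}
\sum_{t=1}^T\frac1{S_t+KA}\le\frac{\beta(M)}{q^*}\log T+O(1).
\end{equation}
Lemma \ref{lem:seq} completes this part.

\emph{Part (b).} Now $U_k$ does not depend on time, and $x_{j,k}\ge x_k$ for all
$j\in U_k$. Since $e_k+\tau_k(n_k-e_k)\le n_k$,
\begin{equation}\label{eq:budget}
\sum_k(e_k+R_k)\le\sum_ln_l\Big(1+\sum_{k\ne l}M_{kl}\tau_k\Big)+KA
\le\beta^+(M)\,S_t+KA .
\end{equation}
Fix a segment with $x_k>0$. We bound $R_k$ and $e_k$ from below. First,
\begin{equation}\label{eq:R}
\lm{R_k^t/t}\ge x_k\,\lm{\sqrt{1-\pi_k}}^{\,2}-o(1).
\end{equation}
Indeed, if $v_{i^*,k}>0$, then Cauchy--Schwarz and \eqref{eq:key} give
\[
x_k\,\lm{\sqrt{1-\pi_k}}^{\,2}
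\le\lm{t\,x_k(1-\pi_k^t)/R_k^t}\,\lm{R_k^t/t}\le(1+o(1))\lm{R_k^t/t},
\]
and $R^t_k/t$ is bounded. If $v_{i^*,k}=0$, then $U_k$ contains every visible product and
$1-\pi_k=z_k/Z_k$. In this case the purchase probability of segment $k$ is bounded away
from zero. Hence $Z_k\to\infty$ and $\pi_k\to1$ almost surely, and \eqref{eq:R} is
trivial.

Second, the strong law for martingales gives $e_k^t\ge x_k\sum_{r<t}\pi_k^r-o(t)$. Also
\[
\sum_{t=1}^T\frac1{t^2}\sum_{r<t}\pi_k^r
\ge\sum_{r<T}\pi_k^r\Big(\frac1{r+1}-\frac1{T+1}\Big)
\ge\sum_{r=1}^T\frac{\pi_k^r}{r}-O(1).
\]
Thus $\lm{e_k^t/t}\ge x_k\lm{\pi_k}-o(1)$. Together with \eqref{eq:budget} and
\eqref{eq:R}, this gives
\[
\beta^+(M)\,\lm{S_t/t}\ge\sum_{k:\,x_k>0}x_k
\Big(\lm{\pi_k}+\lm{\sqrt{1-\pi_k}}^{\,2}\Big)-o(1).
\]
Since $\sqrt{1-\pi}\ge1-\pi$, each bracket is at least
$\lm{\pi_k}+(1-\lm{\pi_k})^2\ge3/4$. This proves the general bound. If the market settles,
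then $\pi_k=\sum_{j\in U_k}b_{j,k}/x_{j,k}$ converges, so each bracket tends to $1$. In
that case $g_T$ converges too, and its limit is at least $1/\beta^+(M)$.
\end{proof}

The next lemma gives a condition under which a product liked by one segment takes the
whole market.

\begin{lemma}\label{lem:lock}
Consider a market with $w_k=1/K$, $z_k=0$ and fixed positive visibilities $v_{i,k}$. Let
$a_{1,k}=1$, and let $a_{i,k}=\eta$ for $i\ne1$. Let $q_{1,l}=1$ for one segment $l$, and
let $q_{1,k}=0$ for $k\ne l$. Suppose that there are $\theta\in(0,1)$ and vectors
$u^{(i)}\in(0,\infty)^K$ such that
\begin{equation}\label{eq:cond}
\frac{q_{i,k}\,v_{i,k}}{v_{1,k}}\le\theta M_{kl}\frac{u^{(i)}_k}{(Mu^{(i)})_k}
\qquad\text{for all }i\ne1\text{ and all }k.
\end{equation}
Then, with probability tending to $1$ as $\eta\to0$, we have $b^t_{1,l}\to1/K$ and
$b^t_{i,k}\to0$ for all other pairs.
\end{lemma}

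\begin{proof}
Fix $\theta<\theta_1<\theta_2<1$ and put $\gamma=\theta/\theta_1<1$. Write
$Y_t=d^t_{1,l}$, so that $s^t_{1,k}=M_{kl}Y_t$. Define
\[
\Lambda_t=\sum_{i\ne1}\sum_ku^{(i)}_k(\eta+s^t_{i,k}).
\]
There are constants $c_0,c_1$, independent of $\eta$, such that
\begin{equation}\label{eq:p1}
\Lambda_0=c_0\eta,\qquad1-p^t_{1,l}\le\frac{c_1\Lambda_t}{1+Y_t}.
\end{equation}
Let $i\ne1$ and $Y_t>0$. From $Z_k\ge v_{1,k}M_{kl}Y_t$ and \eqref{eq:cond},
\begin{equation}\label{eq:bi}
b^t_{i,k}\le\frac{\theta}{KY_t}\cdot\frac{u^{(i)}_k(\eta+s^t_{i,k})}{(Mu^{(i)})_k}.
\end{equation}
This also holds when $M_{kl}=0$, because then $q_{i,k}=0$. By the symmetry of $M$, a
purchase of $i$ by segment $k$ raises $\Lambda$ by $(Mu^{(i)})_k$. Hence
\begin{equation}\label{eq:Lam}
\E[\Lambda_{t+1}\mid\F_t]\le\Big(1+\frac{\theta}{KY_t}\Big)\Lambda_t .
\end{equation}

Construct the market from independent uniform variables $\omega_1,\omega_2,\dots$ on
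$[0,1]$, in such a way that $Y_{t+1}=Y_t+1$ exactly when $\omega_{t+1}\le b^t_{1,l}$. Let
$X_t$ be the number of $r\le t$ with $\omega_r\le\theta_2/K$. Fix $\varepsilon>0$. By the
strong law of large numbers there is $t_0\ge2$, independent of $\eta$, such that the event
\[
E_1=\{X_t\ge\theta_1t/K\text{ for all }t\ge t_0\}
\]
has probability at least $1-\varepsilon$. Let $E_2$ be the event that no product other
than $1$ is bought in the first $t_0$ periods. Until such a purchase occurs, a consumer
tries another product with probability $O(\eta)$. So $E_2$ has probability
$1-O(\eta t_0)$, and on $E_2$ we have $\Lambda_t=c_0\eta$ for $t\le t_0$.

Let $\sigma=\inf\{t\ge t_0:Y_t<\theta_1t/K\}$, and let
$\Pi_t=\prod_{r=t_0}^{t-1}(1+\gamma/r)\le t^\gamma$. By \eqref{eq:Lam},
$\Lambda_{t\wedge\sigma}/\Pi_{t\wedge\sigma}$ is a nonnegative supermartingale for
$t\ge t_0$. Let $E_3$ be the event that it never exceeds $\sqrt\eta$. By the maximal
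inequality, $E_3$ has conditional probability at least $1-c_0\sqrt\eta$ given $E_2$.

Now work on $E_1\cap E_2\cap E_3$. By \eqref{eq:p1}, $1-p^t_{1,l}$ is at most
$c_0c_1\eta$ for $t<t_0$, and at most $c_1K\sqrt\eta/\theta_1$ for $t_0\le t<\sigma$. For
small $\eta$ it follows that $b^t_{1,l}\ge\theta_2/K$ for all $t<\sigma$. If $\sigma$ were
finite, we would have $Y_\sigma\ge X_\sigma\ge\theta_1\sigma/K$, contrary to its
definition. So $\sigma=\infty$, and $\Lambda_t/Y_t=O(t^{\gamma-1})\to0$. The stated limits
follow from \eqref{eq:p1} and \eqref{eq:bi}. For small $\eta$ the three events hold
together with probability at least $1-2\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a segment $l$, a vector $u\in(0,\infty)^K$ and $\theta\in(0,1)$. Put
$\tau_k=u_k/(Mu)_k$. Take the weights, the appeals, the outside options and product $1$ as
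in Lemma \ref{lem:lock}. On the event in that lemma the market settles and
$\lim g_T=1/(Kq^*)$.

For the average quality ranking, take $N=2$, $v_1=v_2=1$ and
$q_{2,k}=\theta M_{kl}\tau_k$. Condition \eqref{eq:cond} holds with $u^{(2)}=u$, and
\[
Kq^*\ge K\bar q_2=\theta\sum_kM_{kl}\tau_k .
\]

For the segmented quality ranking, take $N=3$ and visibilities $(1,1,\tau_l)$. Give
segment $l$ the qualities $(1,\theta^2,\theta^2)$, so that it sees the products in the
order $1,2,3$. Give each segment $k\ne l$ the qualities $(0,0,\theta M_{kl}\tau_k)$. If
$M_{kl}>0$, this segment sees the order $3,1,2$, and so $v_{3,k}=v_{1,k}$. Condition
\eqref{eq:cond} holds for product $3$ with $u^{(3)}=u$; at $k=l$ it reads
$\theta^2\tau_l\le\theta\tau_l$. It holds for product $2$ with any positive vector
$u^{(2)}$ such that $u^{(2)}_l/(Mu^{(2)})_l\ge\theta$. Here
\[
Kq^*\ge K\bar q_3\ge\theta^2\Big(1+\sum_{k\ne l}M_{kl}\tau_k\Big).
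\]

By the choice of $l$, $u$ and $\theta$, the two lower bounds on $Kq^*$ can be made
arbitrarily close to $\beta(M)$ and $\beta^+(M)$ respectively. It remains to take $\eta$
small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graph}]
The theorem of \citet{motzkin}, applied to the complement of $G$, states that the minimum
of $y^\top(I+A_G)y$ on the simplex is $1/\alpha(G)$. So $D(M)=\alpha(G)$. Next, for every
set $W$ of vertices,
\[
\sup_{u}\sum_{k\in W}\frac{u_k}{(Mu)_k}=\alpha(G[W]).
\]
For the upper bound, drop the coordinates outside $W$ from the denominators and apply
Lemma \ref{lem:div} to $G[W]$. For the lower bound, let $u$ tend to the indicator vector
of a maximum independent set of $G[W]$. Taking $W$ to be the closed and the open
neighborhood of $l$ gives the values of $\beta$ and $\beta^+$. The remaining claims follow
from Theorems \ref{thm:upper} and \ref{thm:lower}(a) and Propositions \ref{prop:upper}
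and \ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:safe}]
By Theorem \ref{thm:lower}(a) and Proposition \ref{prop:lower}, the guarantee holds if and
only if $\beta(M)=1$. Suppose that some entry $m=M_{kl}$ lies in $(0,1)$. Take $u_l=1$ and
$u_k=\delta$, and let the other coordinates tend to $0$. For small $\delta>0$,
\[
\beta(M)\ge\frac1{1+m\delta}+\frac{m\delta}{m+\delta}=1+(1-m)\delta+O(\delta^2)>1 .
\]
Otherwise $M=I+A_G$ for a graph $G$. By Corollary \ref{cor:graph}, $\beta(M)=1$ exactly
when $G$ has no induced path on three vertices, that is, when $G$ is a disjoint union of
cliques.

Finally, if $M_{kl}>0$ for some $k\ne l$, then concentrating $u$ on $k$ gives
$\beta^+(M)\ge1+M_{kl}>1$. Proposition \ref{prop:lower} supplies the required market.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
By Corollary \ref{cor:graph}, $D(J)=\beta(J)=1$ and $\beta^+(J)=2$. Part (a) follows from
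\eqref{eq:uniform} with $m=1$, the two theorems and the two propositions.

For part (b), \eqref{eq:strong} gives $S_t\le q^*t+O(t^{2/3})$, and \eqref{eq:harm} holds
with $\beta=1$. Lemma \ref{lem:seq} gives $g_T\to1$. Using \eqref{eq:strong} once more,
\[
\sum_{i:\,\bar q_i>0}d_i^T\Big(\frac1{\bar q_i}-\frac1{q^*}\Big)
\le T-\frac{S_T}{q^*}+o(T)=o(T).
\]
All terms on the left are nonnegative, and products with $\bar q_i=0$ are never bought.
Hence $d_i^T=o(T)$ whenever $\bar q_i<q^*$. Since $S_T/T\to q^*>0$, the claim about the
market share follows.
\end{proof}

\end{document}
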